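\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Short Proofs for the Splitting Diagnostic via Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main guarantee for the Splitting Diagnostic of Sordello, Dalmasso, He and Su, which tests stochastic gradient descent for stationarity through the inner product of the averaged gradients of two threads. The guarantee says that, for a small learning rate, this inner product concentrates around a positive value. The original proof expands its second moment into ten terms. We center the inner product first, which leaves two terms, each bounded in one line. The argument covers every window, needs second moments in place of fourth moments, and improves the dependence on the learning rate from $\sqrt\eta$ to $\eta$. We also give a short proof of the companion guarantee for the stationary phase, valid for the whole stated range of learning rates and with no bound on the gradients.
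\end{abstract}

\section{Introduction}

Consider the minimization over $\theta\in\R^d$ of a risk $F(\theta)=\E[f(\theta,Z)]$, given i.i.d.\ copies $Z_1,Z_2,\dots$ of the data point $Z$ and an unbiased estimate $g(\theta,Z)$ of $\nabla F(\theta)$. Stochastic gradient descent (SGD) with constant learning rate $\eta>0$ is the recursion
\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\eta\, g(\theta_t,Z_{t+1}).
\end{equation}
A typical run has a \emph{transient} phase, driven by the true gradient, and then a \emph{stationary} phase, driven by the noise. Once the second phase begins, further progress requires a smaller learning rate.

The SplitSGD method of \citet{sordello} recognizes this moment with the \emph{Splitting Diagnostic}. After $t_1$ steps the run is continued along two threads with independent data. The noisy gradients of each thread are averaged over a window of $l$ steps, giving vectors $X$ and $Y$, and the sign of $Q=\langle X,Y\rangle$ is recorded. Two theorems support this test. The main one, their Theorem 2, concerns the transient phase: if $v=\nabla F(\theta_0)\neq0$ and $\eta$ is small enough, then
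\begin{equation}\label{original}
\sd(Q)\le\Big(O\big(1/\sqrt l\big)+O\big(\sqrt{\eta(t_1+l)}\big)\Big)\,\E[Q].
\end{equation}
Their Theorem 3 concerns the stationary phase: for strongly convex $F$, as $t_1\to\infty$, one has $|\E[Q]|\le(C_2\eta+o(\eta))\sd(Q)$.

The original proof of \eqref{original} writes $\E[Q^2]$ as a sum of ten terms, estimates them with three auxiliary lemmas, and subtracts a lower bound for $\E[Q]^2$. Six of the terms are cross products, which are delicate because the noise at one step affects the later gradients of the same thread.

In this paper we avoid the expansion. A standard deviation is at most the root mean square distance from \emph{any} constant, and for the constant $|v|^2$ we have
\begin{equation}\label{center}
Q-|v|^2=\langle X-v,\,Y\rangle+\langle v,\,Y-v\rangle .
\end{equation}
In each inner product one factor is small, the other has a bounded conditional second moment, and the two are independent given the point of the split. It remains to show that a single thread has $X$ close to $v$. This follows from the triangle inequality, which holds whatever the dependence between noise and gradients. For the stationary phase the difficulty is a \emph{lower} bound on $\sd(Q)$. There we keep only the last noise term of the window, which no gradient in the window depends on.

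\subsection{Related work}

Stationarity tests based on inner products of successive gradients go back to \citet{pflug} and were developed by \citet{chee}. \citet{pesme} show that Pflug's test can fail on quadratics and propose a test based on distances, while \citet{lixie} compare two runs that share their data. The splitting of threads is related to the HiGrad procedure of \citet{suzhu}. The closest work to ours is \citet{sordello}, and we know of no other proof of its two theorems. From that paper we keep the separation of a window average into signal and noise, the conditioning on the split, the bound $\eta Gt$ on the distance travelled in $t$ steps, and the trace formula for $\E[Q^2]$. Everything we use is proved below.

The remaining tools are also standard. Lemma~\ref{distance} is a version of the bounds of \citet{moulines} and \citet{needell}. The variance formula of Lemma~\ref{variance} is familiar from high-dimensional tests of means \citep{chenqin}. In Proposition~\ref{constants} we compare $Q$ with a statistic whose true gradients are frozen, much as \citet{pesme} compare Pflug's statistic with its pure noise part. Our contribution is the observation that \eqref{center} and the last noise term make the estimates of cross products unnecessary.

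\section{The Splitting Diagnostic}

Fix a starting point $\theta_0\in\R^d$ and integers $t_1\ge0$ and $w,l\ge1$. For $k=1,2$, thread $k$ is the sequence $\theta^{(k)}_t$ obtained by running \eqref{sgd} from $\theta_0$ with data $Z^{(k)}_t$. The threads share their first $t_1$ data points, and all later data points are drawn independently. The steps after the split are grouped into $w$ windows, and for $i=1,\dots,w$ we put
\[
W_i=\{t_1+(i-1)l,\dots,t_1+il-1\},\qquad
\bar g^{(k)}_i=\frac1l\sum_{s\in W_i}g\big(\theta^{(k)}_s,Z^{(k)}_{s+1}\big).
\]

\begin{definition}[\citealp{sordello}]
The gradient coherence of window $i$ is $Q_i=\langle\bar g^{(1)}_i,\bar g^{(2)}_i\rangle$.
\end{definition}

Given a tolerance $q\in(0,1]$, the diagnostic declares stationarity when $\sum_{i=1}^w(1-\sign Q_i)/2\ge qw$.

We omit the superscript for the first thread, set $\F_t=\sigma(Z_1,\dots,Z_t)$, and write $\E_*$ and $\Var_*$ for the mean and variance conditional on $\F_{t_1}$. The two window averages are the same function of $\theta_{t_1}$ and of two independent streams of fresh data. Hence
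\begin{equation}\label{iid}
\bar g^{(1)}_i\text{ and }\bar g^{(2)}_i\text{ are independent and identically distributed given }\F_{t_1}.
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, and $\|U\|=(\E|U|^2)^{1/2}$ is the root mean square of a random scalar or vector $U$.

\section{Theoretical Guarantees for the Two Phases}

We use the assumptions of \citet{sordello}, in the same order. They also ask that each $f(\cdot,Z)$ be convex, which we do not need.

\begin{assumption}\label{convex}
For some $\mu>0$ and all $x,y$, $\ F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\frac\mu2|x-y|^2$. The minimizer of $F$ is then denoted by $\theta^*$.
\end{assumption}

\begin{assumption}\label{smooth}
For some $L>0$ and all $x,y$, $\ |\nabla F(x)-\nabla F(y)|\le L|x-y|$.
\end{assumption}

\begin{assumption}\label{noise}
For some $0<\sigma_{\min}\le\sigma_{\max}<\infty$, the noise $\epsilon_{t+1}=g(\theta_t,Z_{t+1})-\nabla F(\theta_t)$ satisfies
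\[
\E[\epsilon_{t+1}\mid\F_t]=0,\qquad
\sigma_{\min}I\preceq\E[\epsilon_{t+1}\epsilon_{t+1}^T\mid\F_t]\preceq\sigma_{\max}I\qquad(t\ge0).
\]
\end{assumption}

\begin{assumption}\label{bounded}
For some $G<\infty$ and all $t\ge0$, $\ \E[\,|g(\theta_t,Z_{t+1})|^m\mid\F_t]\le G^m$.
\end{assumption}

We only use $m=2$, which by Jensen's inequality follows from $m=4$ with the same $G$. Put $\tau^2=\min\{d\sigma_{\max},G^2\}$ when Assumption~\ref{bounded} is in force, and $\tau^2=d\sigma_{\max}$ otherwise. In both cases $\E[\,|\epsilon_{t+1}|^2\mid\F_t]\le\tau^2$.

We begin with the transient phase.

\begin{theorem}\label{transient}
Let Assumptions~\ref{smooth}, \ref{noise} and \ref{bounded} with $m=2$ hold, and let $v=\nabla F(\theta_0)\ne0$. If $i\in\{1,\dots,w\}$ and $LG\eta(t_1+il)\le|v|/2$, then $\E[Q_i]\ge|v|^2/4$ and
\[
\sd(Q_i)\le C_1\,\E[Q_i],\qquad
C_1=\frac{8G}{|v|^2}\Big(\frac{\tau}{\sqrt l}+LG\eta(t_1+il)\Big).
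\]
\end{theorem}

Appendix~\ref{app:transient} contains the proof. To recover \eqref{original}, take $\eta$ so small that also $\eta(t_1+l)\le w^{-2}$. Then
\[
\eta(t_1+il)\le w\,\eta(t_1+l)\le\sqrt{\eta(t_1+l)},
\]
so $C_1=O(1/\sqrt l)+O(\sqrt{\eta(t_1+l)})$ for every window. The implied constants depend only on $|v|$, $d$, $\sigma_{\max}$, $L$ and $G$, as in the original statement.

As in \citet{sordello}, Chebyshev's inequality now gives $\P(Q_i\le0)\le C_1^2$. If the hypothesis holds for $i=w$, Markov's inequality shows that stationarity is declared with probability at most $C_1^2/q$, where $C_1$ is evaluated at $i=w$.

The next theorem reverses the comparison between mean and standard deviation when the split comes late.

\begin{theorem}\label{stationary}
Let Assumptions~\ref{convex}, \ref{smooth} and \ref{noise} hold, and let $0<\eta\le\mu/L^2$. For all sufficiently large $t_1$, all $l\ge1$ and all $i\in\{1,\dots,w\}$,
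\[
0\le\E[Q_i]\le C_2\,\eta\,\sd(Q_i),\qquad
C_2=\frac{2L^2\tau^2l^2}{\mu\sqrt d\,\sigma_{\min}}.
\]
\end{theorem}

Appendix~\ref{app:stationary} contains the proof. It covers the whole range $\eta\le\mu/L^2$, whereas the variance bound in the original proof is positive only for small $\eta$. It also does without Assumption~\ref{bounded}. This matters because a bound on the gradients over all of $\R^d$ is incompatible with strong convexity \citep{nguyen}. Strong convexity enters only through the following standard estimate, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{distance}
Under the hypotheses of Theorem~\ref{stationary}, we have $0\le1-\eta\mu<1$ and, for all $t\ge0$,
\[
\|\theta_t-\theta^*\|^2\le(1-\eta\mu)^t\,|\theta_0-\theta^*|^2+\eta\tau^2/\mu .
\]
\end{lemma}

Theorems~\ref{transient} and~\ref{stationary} contain the two original theorems as stated, with constants chosen to keep the proofs short. The original proofs also end with explicit expressions for their constants. Our last result, which the theorems do not rely on, shows that a few more lines match or improve these as well.

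\begin{proposition}\label{constants}
(i) Under the hypotheses of Theorem~\ref{transient}, with $\rho=LG\eta(t_1+il)$,
\[
\frac{\sd(Q_i)}{\E[Q_i]}\le\frac1{(|v|-\rho)^2}\left(\sqrt{\frac{2\sigma_{\max}|v|^2}{l}+\frac{d\sigma_{\max}^2}{l^2}}+3G\rho\right).
\]
(ii) Under the hypotheses of Theorem~\ref{stationary}, if $b=L\tau\sqrt{\eta/\mu}$ is less than $\sqrt{d\sigma_{\min}/l}$, then
\[
\limsup_{t_1\to\infty}\frac{\E[Q_i]}{\sd(Q_i)}\le\frac{\sqrt d\,b^2}{\big(\sqrt{d\sigma_{\min}/l}-b\big)^2}
=\frac{L^2\tau^2l}{\mu\sqrt d\,\sigma_{\min}}\,\eta+o(\eta).
\]
\end{proposition}

Appendix~\ref{app:constants} contains the proof. The original expression for $C_1$ is $|v|^{-2}\big(|v|\sqrt{2d\sigma_{\max}/l}+d\sigma_{\max}/l\big)$ plus a positive multiple of $\sqrt\eta$. The bound in (i) is smaller for all small $\eta$, and gains a factor of at least $\sqrt d$ as $\eta\to0$. The original coefficient of $\eta$ in the stationary phase is the one in (ii), with $G\ge\tau$ in place of $\tau$.

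\section{Conclusion and Future Work}

Both guarantees for the Splitting Diagnostic reduce to second moment estimates for one thread. In the transient phase the window average is close to $\nabla F(\theta_0)$. In the stationary phase its conditional mean is small, while its last noise term keeps it from being predictable. Like the original theorems, ours concern the mean and variance of the coherences in a single diagnostic, and we have not revisited the convergence of the full SplitSGD schedule. Two moments do not determine the law of a sign, so a natural next step is a nonasymptotic description of the joint law of the signs of $Q_1,\dots,Q_w$ at stationarity.

\appendix

\section{Lemmas}\label{app:lemmas}

In all the appendices we fix $i$ and write $n=t_1+il$, $X=\bar g^{(1)}_i$, $Y=\bar g^{(2)}_i$ and $Q=\langle X,Y\rangle$. We separate signal and noise:
\[
X=h+e,\qquad h=\frac1l\sum_{s\in W_i}\nabla F(\theta_s),\qquad e=\frac1l\sum_{s\in W_i}\epsilon_{s+1}.
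\]
Under Assumptions~\ref{smooth} and~\ref{noise}, induction on \eqref{sgd} shows that the iterates are square integrable, and hence so are these vectors.

\begin{lemma}\label{basic}
Under Assumptions~\ref{smooth} and~\ref{noise},
\begin{itemize}
\item[(i)] $\E_*e=0$, $\quad\frac{\sigma_{\min}}{l}I\preceq\E_*[ee^T]\preceq\frac{\sigma_{\max}}{l}I$, \ and $\ \E_*|e|^2\le\tau^2/l$;
\item[(ii)] $|\E h|^2\le\E[Q]\le\|h\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Martingale differences are centered and orthogonal, so $\E_*e=0$ and $\E_*[ee^T]=l^{-2}\sum_{s\in W_i}\E_*[\epsilon_{s+1}\epsilon_{s+1}^T]$. This gives (i). By \eqref{iid}, $\E_*Q=|\E_*X|^2=|\E_*h|^2$. By Jensen's inequality, the mean of this quantity lies between $|\E h|^2$ and $\E|h|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{distance}]
For any $x$ we have $|\nabla F(x)|\le L|x-\theta^*|$. Adding Assumption~\ref{convex} for the pairs $(x,\theta^*)$ and $(\theta^*,x)$ gives $\langle\nabla F(x),x-\theta^*\rangle\ge\mu|x-\theta^*|^2$. In particular $\mu\le L$, so $0<\eta\mu\le1$. Since $\epsilon_{t+1}$ is centered given $\F_t$,
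\[
\|\theta_{t+1}-\theta^*\|^2=\|\theta_t-\theta^*-\eta\nabla F(\theta_t)\|^2+\eta^2\|\epsilon_{t+1}\|^2
\le(1-2\eta\mu+\eta^2L^2)\|\theta_t-\theta^*\|^2+\eta^2\tau^2 .
\]
The factor in parentheses is at most $1-\eta\mu$. Iterating and summing the geometric series proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{transient}}\label{app:transient}

Let $\rho=LG\eta n$, so that $\rho\le|v|/2$. Every step of \eqref{sgd} has root mean square at most $\eta G$. Hence $\|\nabla F(\theta_s)-v\|\le L\|\theta_s-\theta_0\|\le\rho$ for $s\le n$. Averaging over the window and applying Lemma~\ref{basic}, we get
\begin{equation}\label{onethread}
\|h-v\|\le\rho,\qquad \|X-v\|\le\rho+\frac{\tau}{\sqrt l},\qquad
\E[Q]\ge|\E h|^2\ge(|v|-\rho)^2\ge\frac{|v|^2}{4}.
\end{equation}
By Assumption~\ref{bounded} and Jensen's inequality, $|v|\le G$ and $\E_*|Y|^2=\E_*|X|^2\le G^2$. The Cauchy--Schwarz inequality and \eqref{iid} then give
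\begin{equation}\label{product}
\|\langle X-v,Y\rangle\|^2\le\E\big[\,\E_*|X-v|^2\cdot\E_*|Y|^2\,\big]\le G^2\|X-v\|^2 .
\end{equation}
Also $\|\langle v,Y-v\rangle\|\le G\|Y-v\|=G\|X-v\|$. By \eqref{center} and \eqref{onethread}, therefore,
\[
\sd(Q)\le\big\|Q-|v|^2\big\|\le2G\|X-v\|\le2G\Big(\frac\tau{\sqrt l}+\rho\Big)=C_1\frac{|v|^2}{4}\le C_1\,\E[Q].\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{stationary}}\label{app:stationary}

We need the variance of an inner product.

\begin{lemma}\label{variance}
Let $U,V$ be square integrable vectors that are i.i.d.\ given $\F_{t_1}$, with conditional mean $M$ and conditional covariance $\Sigma$. Then $\Var_*\langle U,V\rangle=\Tr(\Sigma^2)+2M^T\Sigma M$.
\end{lemma}

\begin{proof}
By independence, $\E_*[\langle U,V\rangle^2]=\Tr\big(\E_*[UU^T]\,\E_*[VV^T]\big)=\Tr\big((\Sigma+MM^T)^2\big)$. Subtract $(\E_*\langle U,V\rangle)^2=|M|^4$.
\end{proof}

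For the pair $X,Y$ this gives $\Var_*Q\ge\Tr(\Sigma^2)\ge(\Tr\Sigma)^2/d$, where $\Tr\Sigma=\E_*|X-\E_*X|^2$. We have $\Var Q\ge\E[\Var_*Q]$, also when $\Var Q$ is infinite, so Jensen's inequality yields
\begin{equation}\label{lower}
\sd(Q)\ge\|X-\E_*X\|^2/\sqrt d .
\end{equation}
The vector $X-\E_*X$ is the sum of the last noise term $\epsilon_n/l$ and an $\F_{n-1}$-measurable vector. These two are orthogonal in mean square. Thus $\|X-\E_*X\|^2\ge\|\epsilon_n\|^2/l^2\ge d\sigma_{\min}/l^2$, and
\[
\sd(Q)\ge\sqrt d\,\sigma_{\min}/l^2 .
\]
For the mean, Lemma~\ref{basic}(ii), smoothness and Lemma~\ref{distance} give
\begin{equation}\label{mean}
0\le\E[Q]\le\|h\|^2\le L^2\max_{s\in W_i}\|\theta_s-\theta^*\|^2
\le L^2(1-\eta\mu)^{t_1}|\theta_0-\theta^*|^2+\frac{L^2\tau^2\eta}{\mu}.
\end{equation}
Once $t_1$ exceeds a threshold that does not depend on $l$ or $i$, the first term on the right is at most the second. Then $\E[Q]\le2L^2\tau^2\eta/\mu\le C_2\,\eta\,\sd(Q)$.\hfill$\square$

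\section{Proof of Proposition~\ref{constants}}\label{app:constants}

(i) Decompose the second thread as $Y=h'+e'$, and let $\tilde Q=\langle v+e,v+e'\rangle$. The conditional mean of $\tilde Q$ is the constant $|v|^2$, so Lemmas~\ref{variance} and~\ref{basic}(i) give
\[
\Var\tilde Q=\E[\Var_*\tilde Q]\le\frac{d\sigma_{\max}^2}{l^2}+\frac{2\sigma_{\max}|v|^2}{l}.
\]
Next,
\[
Q-\tilde Q=\langle h-v,\,Y\rangle+\langle v+e,\,h'-v\rangle .
\]
In each inner product the factors come from different threads. Moreover $\E_*|Y|^2\le G^2$ and $\E_*|v+e|^2\le|v|^2+\tau^2/l\le2G^2$. Conditioning as in \eqref{product} and using $\|h'-v\|=\|h-v\|\le\rho$, we obtain $\|Q-\tilde Q\|\le(1+\sqrt2)G\rho$. Hence $\sd(Q)\le\sd(\tilde Q)+3G\rho$. Dividing by the bound $\E[Q]\ge(|v|-\rho)^2$ from \eqref{onethread} proves (i).

(ii) We have $X-\E_*X=e+(h-\E_*h)$ and $\|h-\E_*h\|\le\|h\|$. By Lemma~\ref{basic}(i),
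\[
\|X-\E_*X\|\ge\sqrt{d\sigma_{\min}/l}-\|h\| .
\]
By \eqref{mean}, $\E[Q]\le\|h\|^2$ and $\limsup_{t_1\to\infty}\|h\|\le b$, so the right side of the last display is positive for large $t_1$. Substituting it into \eqref{lower} proves (ii).\hfill$\square$

\end{document}
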